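\documentclass{article}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\PX}{\mathbb P^{\mathbf X}}
\newcommand{\Dn}{\mathcal D_n}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{A short proof of the oracle inequality for the surrogate Gibbs-posterior of corrected stochastic MALA}
\author{Claude}
\date{Autonomous unpublished manuscript}
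\maketitle

\begin{abstract}
\noindent
A Metropolis-Hastings step that sees only a random batch of the data leads to a surrogate of the Gibbs-posterior. For the surrogate posterior of their corrected stochastic MALA (csMALA), Bieringer, Kasieczka, Steffen and Trabs have proved an oracle inequality in nonparametric regression whose rate is governed by the full sample size. We give a short and self-contained proof of this theorem. Its basis is that the surrogate likelihood ratio of one observation is a convex combination of $1$ and the ordinary Gibbs likelihood ratio. This bounds the means of the ratio and of its reciprocal in a single computation, and the Cauchy-Schwarz inequality turns these two bounds into an exponential moment bound for the excess risk. Under the original assumptions, the leading constant drops from $12$ to $3$. The same argument covers the uncorrected method and the posterior mean.
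\end{abstract}

\section{Introduction}

Sampling from a Gibbs-posterior with the Metropolis adjusted Langevin algorithm (MALA) is expensive for large data sets, since every acceptance step involves every observation. Evaluating this step on a random batch is cheaper, but the resulting chain has another invariant distribution. The statistical guarantees known for the Gibbs-posterior then have to be established anew for this \emph{surrogate posterior}.

\citet{BKST} have done so for nonparametric regression with $n$ observations and expected batch size $n\rho$. Their oracle inequality for stochastic MALA (sMALA) has a stochastic error term proportional to $1/(n\rho)$. Their main theorem states that for a corrected algorithm (csMALA) this factor becomes $1/n$, uniformly in $\rho$. It underlies their contraction rates for Bayesian neural networks and their bounds on the diameter of credible balls.

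\medskip

The difficulty is that the surrogate posterior belongs to the non-convex loss $-\log(e^{-\lambda\ell/n}+1-\rho)$, where $\ell$ is the squared error and $\lambda$ the inverse temperature, while the theorem concerns the quadratic risk. The original proof compares the two risks by two mean value expansions and a truncation of the noise. It passes to exponential moments by Bernstein's inequality. It then combines two deviation bounds through the variational formula for the Kullback-Leibler divergence, see \citet[Sections 7.1--7.3]{BKST}.

We show that the logarithm need not be taken at all. For one observation, the ratio of the surrogate likelihoods at a candidate function and at the true regression function is exactly
\[
1-p+p\,e^{-\lambda D/n}.
\]
Here $D$ is the ordinary excess squared error and the weight $p\in(0,1]$ is an even function of the noise. By convexity, the reciprocal is at most $1-p+p\,e^{\lambda D/n}$. The means of both expressions are bounded by summing a geometric series. After that, the Cauchy-Schwarz and Markov inequalities and the volume of a small cube finish the proof. The expected surrogate loss never has to be analyzed, and no concentration inequality or variational formula is invoked.

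\paragraph{Related literature.}
Subsampling in Markov chain Monte Carlo methods is surveyed by \citet{BDH}. How well the invariant distribution of a mini-batch chain approximates a tempered posterior has been studied by \citet{WWW} and \citet{ZT}.

The closest work is \citet{BKST}, which contains the only earlier proof of the theorem that we know of. It adapts the PAC-Bayes argument that \citet{AB} and \citet{ST} use for the ordinary Gibbs-posterior. We keep two of its ingredients: symmetry of the noise cancels the term that is linear in the noise, and the moments of $D$ are bounded by multiples of the excess risk, as in \citet{AB}. Summing such moments in the exponential series is the classical computation behind Bernstein's inequality.

\medskip

Our passage from moments of the likelihood ratio to a risk bound combines known ideas. For generalized posteriors, an exponential moment condition and a prior mass condition suffice for contraction, see \citet{Zhang}, \citet{BPY} and \citet{SM}. Negative moments of likelihood ratios serve to control the normalizing constant in \citet{SW}. \citet{Catoni} remarks that the Cauchy-Schwarz inequality for exponential moments can replace union bounds, and \citet{BKST} use it to split off the normalizing constant in their proof of coverage. A bound like our Proposition~\ref{prop:exp}, for the posterior average of the risk, is derived from the variational formula by \citet{WY}. General results of this kind leave the required moment bounds to be verified for the loss at hand. Our contribution is the direct route to these bounds for the surrogate loss, and the short complete proof that results.

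\paragraph{Organization.}
Section~\ref{sec:model} introduces the model and writes both surrogate posteriors in a common form. The oracle inequalities are stated in Section~\ref{sec:oracle}, and Section~\ref{sec:conclusion} concludes. Section~\ref{sec:proofs} contains the proofs.

\section{Surrogate Gibbs-posteriors in a common form}\label{sec:model}

\subsection{Regression model and prior}

The data $\Dn=(\X_i,Y_i)_{i=1,\dots,n}$ are independent copies of a pair $(\X,Y)\in\R^d\times\R$ with
\[
Y=f(\X)+\eps,\qquad \E[\eps\mid\X]=0\quad\text{a.s.}
\]
We estimate $f$ within a class $\{f_\theta:\theta\in\Theta\}$, where $\Theta=[-B,B]^Q$ with $B\ge1$ and $Q\in\mathbb N$, and where $(\theta,x)\mapsto f_\theta(x)$ is measurable. The prior $\Pi$ is the uniform distribution on $\Theta$. The losses and the excess risk are
\[
\ell_i(\theta):=\big(Y_i-f_\theta(\X_i)\big)^2,\qquad
\cE(g):=\|g-f\|_{L^2(\PX)}^2,\qquad \cE(\theta):=\cE(f_\theta),
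\]
where $\PX$ is the law of $\X$. The maximum of $a$ and $b$ is denoted by $a\vee b$.

\subsection{Surrogate posteriors of sMALA and csMALA}

For an inverse temperature $\lambda>0$ and a batch proportion $\rho\in(0,1]$, the surrogate posteriors of sMALA and csMALA are, respectively,
\begin{align*}
\bar\Pi_{\lambda,\rho}(\dd\theta\mid\Dn)&\propto\prod_{i=1}^n\Big(\rho\, e^{-\frac{\lambda}{n\rho}\ell_i(\theta)}+1-\rho\Big)\,\Pi(\dd\theta),\\
\widetilde\Pi_{\lambda,\rho}(\dd\theta\mid\Dn)&\propto\prod_{i=1}^n\Big(e^{-\frac{\lambda}{n}\ell_i(\theta)}+1-\rho\Big)\,\Pi(\dd\theta).
\end{align*}
These formulas are derived in \citet[Section 2]{BKST}, and we take them as definitions. Let $\widehat f_{\lambda,\rho}$ and $\widetilde f_{\lambda,\rho}$ be the functions $f_\theta$ obtained by drawing $\theta$ from the first and the second distribution, respectively. The posterior mean of csMALA is $\bar f_{\lambda,\rho}:=\int f_\theta\,\widetilde\Pi_{\lambda,\rho}(\dd\theta\mid\Dn)$.

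Both distributions belong to the family
\begin{equation}\label{eq:family}
\Pi^{q,t}(\dd\theta\mid\Dn)\propto\prod_{i=1}^n w\big(Y_i-f_\theta(\X_i)\big)\,\Pi(\dd\theta),\qquad w(y):=1-q+q\,e^{-ty^2},
\end{equation}
with $q\in(0,1]$ and $t>0$. For csMALA, divide each factor by $2-\rho$ to see this. The parameters are
\begin{equation}\label{eq:qt}
(q,t)=\Big(\rho,\frac{\lambda}{n\rho}\Big)\quad\text{for sMALA},\qquad
(q,t)=\Big(\frac1{2-\rho},\frac\lambda n\Big)\quad\text{for csMALA}.
\end{equation}
Thus the surrogate posterior of csMALA is a surrogate posterior of sMALA with batch proportion $1/(2-\rho)\ge1/2$. This explains why its rate does not deteriorate for small $\rho$.

\section{Oracle inequality}\label{sec:oracle}

We work under the assumptions of \citet{BKST}, with constants $C_f\ge1$ and $\sigma,C_\eps,\Delta>0$.

\begin{assumption}\label{ass:model}
The regression model satisfies:
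\begin{enumerate}
\item $\|f\|_\infty\le C_f$.
\item $\E[|\eps|^k\mid\X]\le\frac{k!}{2}\sigma^2C_\eps^{k-2}$ a.s.\ for all integers $k\ge2$.
\item The conditional law of $\eps$ given $\X$ is symmetric.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:class}
For some norm $|\cdot|_\Theta$ on $\R^Q$ and all $\theta,\theta'\in\Theta$:
\begin{enumerate}
\item $\|f_\theta\|_\infty\le C_f$.
\item $\|f_\theta-f_{\theta'}\|_{L^2(\PX)}\le\Delta|\theta-\theta'|_\Theta$.
\end{enumerate}
\end{assumption}

Let the \emph{oracle} $\theta^*$ be a minimizer of the continuous function $\cE$ on $\Theta$. With the Lebesgue volume $\vol(\mathcal B_1)$ of the unit ball of $|\cdot|_\Theta$, set
\[
H_n:=Q\log(B\Delta n)-\log\vol(\mathcal B_1),\qquad
K_*:=32\big(C_f^2+\sigma^2+C_fC_\eps\big).
\]
Probabilities refer to the joint law of the data and the posterior draw.

\begin{thm}[Oracle inequality for csMALA]\label{thm:main}
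Let Assumptions \ref{ass:model} and \ref{ass:class} hold, fix any $K_0\ge K_*$ and put $\lambda=n/K_0$. If $n$ is sufficiently large, then for all $\rho\in(0,1]$ and $\delta\in(0,1)$,
\[
\cE(\widetilde f_{\lambda,\rho})\le 3\,\cE(f_{\theta^*})+\frac{8K_0}{n}\Big(Q\log(B\Delta n)-\log\vol(\mathcal B_1)+\log(2/\delta)\Big)
\]
with probability at least $1-\delta$. If $\rho=1$, Assumption \ref{ass:model}(c) can be omitted.
\end{thm}

This contains the main theorem of \citet[Section 3.1]{BKST}, which has the leading constant $12$. Their explicit choice
\[
K_0=2^5C_f(C_\eps\vee2C_f)+2^7(C_f^2+\sigma^2)+2^3(\sigma C_f+\sigma^2)
\]
exceeds $K_*$ and is therefore covered. For this choice and for $K_0=K_*$, the constant $8K_0$ depends only on $C_f,C_\eps,\sigma$, and it grows at most quadratically in them.

\begin{rem}[Sample size]\label{rem:n}
With $R:=\max_{\theta\in\Theta}|\theta|_\Theta$, either of the following conditions makes $n$ sufficiently large:
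\begin{enumerate}[label=(\roman*)]
\item The $|\cdot|_\Theta$-ball of radius $2/(\Delta n)$ around $\theta^*$ lies in $\Theta$.
\item $n\ge R\vol(\mathcal B_1)^{2/Q}/(B^2\Delta)$.
\end{enumerate}
The original proof uses a condition of the first type. The second also allows for oracles on the boundary of $\Theta$. For the maximum norm it reads $B\Delta n\ge4$, so it is easily checked for classes that grow with $n$, such as neural networks.
\end{rem}

The proof applies to the whole family \eqref{eq:family}. It therefore also gives the following two results of \citet{BKST}, there with leading constants $4$ and $12$.

\begin{thm}[Oracle inequality for sMALA]\label{thm:smala}
Let Assumptions \ref{ass:model} and \ref{ass:class} hold, let $K_0\ge K_*$, $\rho\in(0,1]$ and $\lambda=n\rho/K_0$, and let $n$ be as in Remark~\ref{rem:n}. For all $\delta\in(0,1)$, with probability at least $1-\delta$,
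\[
\cE(\widehat f_{\lambda,\rho})\le 3\,\cE(f_{\theta^*})+\frac{4K_0}{n\rho}\big(H_n+\log(2/\delta)\big).
\]
\end{thm}

\begin{cor}[Posterior mean]\label{cor:mean}
Theorem~\ref{thm:main} holds with the same constants for $\bar f_{\lambda,\rho}$ in place of $\widetilde f_{\lambda,\rho}$.
\end{cor}

\section{Conclusion}\label{sec:conclusion}

Bernoulli subsampling makes each likelihood factor a mixture of a constant and a Gibbs factor. This structure survives division by the factor at the true regression function, and only the mixing weight changes. For symmetric noise the new weight creates no bias. Its mean is close to $q$, so that the effective sample size in the bounds is $nq$. This equals $n\rho$ without the correction and is at least $n/2$ with it.

Like the original theorem, our results describe the surrogate posterior and say nothing about the mixing time of the chain. The coverage of credible balls and the approximation properties of neural networks, also treated by \citet{BKST}, are separate questions that we have not revisited.

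\section{Proofs}\label{sec:proofs}

The proof of Theorem~\ref{thm:main} has three steps. Lemma~\ref{lem:ratio} bounds the means of the likelihood ratio and of its reciprocal. Proposition~\ref{prop:exp} converts them into an exponential moment of the excess risk. Section~\ref{sec:mainproof} inserts the prior mass near the oracle. The other two results are read off in Section~\ref{sec:remaining}.

Throughout, Assumptions \ref{ass:model} and \ref{ass:class} hold, except that \ref{ass:model}(c) is not required if $q=1$. We fix $q\in(0,1]$ and $t=1/K_0\le1/K_*$, let $\widehat\theta$ be a draw from $\Pi^{q,t}(\cdot\mid\Dn)$, and write
\[
m:=\frac{nqt}{2},\qquad
L(\theta):=\prod_{i=1}^n\frac{w(Y_i-f_\theta(\X_i))}{w(Y_i-f(\X_i))},\qquad
Z:=\int L\,\dd\Pi.
\]
Since $0<w\le1$, we have $0<Z<\infty$. Given $\Dn$, the draw $\widehat\theta$ has the $\Pi$-density $L/Z$.

\subsection{The likelihood ratio and its reciprocal}

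\begin{lem}\label{lem:ratio}
For every $\theta\in\Theta$,
\[
\E[L(\theta)]\le e^{-m\cE(\theta)}\qquad\text{and}\qquad \E[L(\theta)^{-1}]\le e^{3m\cE(\theta)}.
\]
\end{lem}

\begin{proof}
Put $h:=f(\X)-f_\theta(\X)$ and $D:=h^2+2h\eps$. Then $L(\theta)$ is a product of $n$ independent copies of
\[
r:=\frac{w(\eps+h)}{w(\eps)}=1-p+p\,e^{-tD},\qquad\text{where}\quad p:=\frac{q\,e^{-t\eps^2}}{w(\eps)}.
\]
From $e^{-t\eps^2}\le w(\eps)\le1$ we get $q(1-t\eps^2)\le p\le q$. Let $s\in\{-1,1\}$. As $x\mapsto x^s$ is convex on $(0,\infty)$,
\begin{equation}\label{eq:key}
r^s\le1-p+p\,e^{-stD}\le1-st\,pD+q\sum_{k\ge2}\frac{t^k|D|^k}{k!}.
\end{equation}

We take expectations given $\X$. The weight $p$ is an even function of $\eps$, so symmetry gives $\E[p\eps\mid\X]=0$. If $q=1$, then $p=1$ and this holds without symmetry. Hence
\[
\E[pD\mid\X]=h^2\,\E[p\mid\X],\qquad\text{where}\quad\big|\E[p\mid\X]-q\big|\le qt\sigma^2\le\frac q{32}.
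\]
For the series, $|h|\le2C_f$ implies $|D|\le4|h|(C_f\vee|\eps|)$. Thus, for $k\ge2$,
\begin{align*}
\frac{\E[|D|^k\mid\X]}{k!}
&\le\tfrac12(4|h|)^k\big(C_f^k+\sigma^2C_\eps^{k-2}\big)\\
&\le 8h^2(C_f^2+\sigma^2)\big(8C_f(C_f\vee C_\eps)\big)^{k-2}
\le h^2\Big(\frac{K_*}{4}\Big)^{k-1}.
\end{align*}
The series in \eqref{eq:key} therefore has conditional mean at most $th^2\sum_{j\ge1}4^{-j}=th^2/3$. Using $\frac1{32}+\frac13\le\frac12$ and $\E[h^2]=\cE(\theta)$, we arrive at
\[
\E[r^s]\le1+\big(\tfrac12-s\big)qt\,\cE(\theta)\le\exp\big(\big(\tfrac12-s\big)qt\,\cE(\theta)\big).
\]
Taking the $n$-th power gives both claims.
\end{proof}

\subsection{An exponential moment bound}

The next statement holds for any prior on $\Theta$.

\begin{prop}\label{prop:exp}
With $J:=\int e^{-3m\cE(\theta)}\,\Pi(\dd\theta)$, we have $\E\big[e^{m\cE(\widehat\theta)/2}\big]\le J^{-1/2}$.
\end{prop}

\begin{proof}
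By the Cauchy-Schwarz inequality,
\[
\E\big[e^{m\cE(\widehat\theta)/2}\big]^2\le\E\big[Z\,e^{m\cE(\widehat\theta)}\big]\,\E\big[Z^{-1}\big].
\]
In the first factor, $Z$ cancels against the density $L/Z$ of $\widehat\theta$. Tonelli's theorem and Lemma~\ref{lem:ratio} give
\[
\E\big[Z\,e^{m\cE(\widehat\theta)}\big]=\int e^{m\cE}\,\E[L]\,\dd\Pi\le1.
\]
For the second factor, the Cauchy-Schwarz inequality under $\Pi$ yields $J^2\le Z\int e^{-6m\cE}L^{-1}\,\dd\Pi$. By Lemma~\ref{lem:ratio} again,
\[
\E\big[Z^{-1}\big]\le J^{-2}\int e^{-6m\cE}\,\E[L^{-1}]\,\dd\Pi\le J^{-1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

By Proposition~\ref{prop:exp} and Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:markov}
m\,\cE(\widehat\theta)\le-\log J+2\log(1/\delta).
\end{equation}
To bound $J$ from below, we restrict the integral to $A:=\{\theta\in\Theta:|\theta-\theta^*|_\Theta\le2/(\Delta n)\}$. For $\theta\in A$,
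\[
\cE(\theta)-\cE(\theta^*)=\int(f_\theta-f_{\theta^*})(f_\theta+f_{\theta^*}-2f)\,\dd\PX
\le4C_f\Delta|\theta-\theta^*|_\Theta\le\frac{8C_f}{n}.
\]
Since $3m\cdot8C_f/n=12C_fqt\le1\le2\log2$, it follows that
\begin{equation}\label{eq:J}
-\log J\le3m\,\cE(\theta^*)+2\log2-\log\Pi(A).
\end{equation}
Either condition of Remark~\ref{rem:n} implies $-\log\Pi(A)\le2H_n$:
\begin{enumerate}[label=(\roman*)]
\item Here $A$ is a full ball, so $\Pi(A)=\vol(\mathcal B_1)(B\Delta n)^{-Q}=e^{-H_n}$. In particular, $H_n\ge0$.
\item This condition is equivalent to $Q\log(R\Delta n)\le2H_n$. Since $\Theta\subseteq R\mathcal B_1$ gives $2B\le R\vol(\mathcal B_1)^{1/Q}$, it also implies $a:=(R\Delta n)^{-1}\le1/4$. The cube $(1-a)\theta^*+a\Theta$ lies in $\Theta$ and within distance $2Ra=2/(\Delta n)$ of $\theta^*$. Hence $\Pi(A)\ge a^Q\ge e^{-2H_n}$.
\end{enumerate}
We insert \eqref{eq:J} into \eqref{eq:markov} and divide by $m=nq/(2K_0)$. With probability at least $1-\delta$,
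\begin{equation}\label{eq:general}
\cE(\widehat\theta)\le3\,\cE(\theta^*)+\frac{4K_0}{nq}\big(H_n+\log(2/\delta)\big).
\end{equation}
By \eqref{eq:qt}, csMALA with $\lambda=n/K_0$ has $t=1/K_0$ and $q=1/(2-\rho)\ge1/2$, with $q=1$ if $\rho=1$. This proves the theorem.\qed

\subsection{Proofs of Theorem \ref{thm:smala} and Corollary \ref{cor:mean}}\label{sec:remaining}

By \eqref{eq:qt}, sMALA with $\lambda=n\rho/K_0$ has $t=1/K_0$ and $q=\rho$. So Theorem~\ref{thm:smala} is a case of \eqref{eq:general}.

For the corollary, take the parameters of csMALA. Jensen's inequality, applied first to the square and then to the exponential, gives
\[
e^{m\cE(\bar f_{\lambda,\rho})/2}\le\exp\Big(\frac m2\,\E\big[\cE(\widehat\theta)\mid\Dn\big]\Big)\le\E\big[e^{m\cE(\widehat\theta)/2}\mid\Dn\big].
\]
Hence Proposition~\ref{prop:exp}, and with it \eqref{eq:markov} and \eqref{eq:general}, holds for $\cE(\bar f_{\lambda,\rho})$ in place of $\cE(\widehat\theta)$.\qed

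\end{document}
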